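\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}
\title{On an irregular clock, logarithmically many signature levels determine every time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levin, Lyons and Ni introduced the signature of a time series as a feature set for regression, and recovered $n$ observations from its first $n$ levels. We ask how many levels are really needed to separate all the series carried by a given set of time stamps. The answer depends on the stamps, and ranges from order $\log n$ to $n$.

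Our main result is that for almost every choice of $n$ stamps, $C\log n$ levels determine \emph{every} series, even among all bounded measurable functions of time. Nothing is assumed about the values: they may be rounded, repeated, or chosen by an adversary who knows the stamps. The order $\log n$ is optimal. The result holds for the time-joined path and for linear interpolation, and $O(\log n)$ random bits per stamp suffice.

Some irregularity is necessary. Equally spaced stamps need more levels than any power of $\log n$, and on Chebyshev stamps the time-joined path needs all $n$.
\end{abstract}

\section{Introduction}

\subsection{Motivation for studying the depth}
Any regression on signatures starts by choosing a truncation level. If two streams agree up to that level, no later step of the analysis can tell them apart. For a time series $\{(t_i,r_i)\}_{i=1}^n$ with known stamps, Levin, Lyons and Ni \cite[Section 4.1]{LLN} showed that level $n$ is safe. They recover the values by inverting the Vandermonde matrix of the stamps.

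Their argument uses one coordinate from each level. A signature truncated at level $N$ has about $2^{N+1}$ coordinates, so there is room for the whole series once $N$ is about $\log_2 n$. Is this room ever enough, not just for a typical series but for all of them? The distinction matters for data. Prices move in ticks, indicators take two values, and both may depend on the times at which they are recorded. Such series are not generic points of $\R^n$.

\subsection{The role of the clock}
Call $\bt=(t_1,\dots,t_n)$ a \emph{clock}. Its \emph{depth} is the least level at which the signature separates all series with these stamps. The Vandermonde argument treats all clocks alike, but their depths are very different. For the time-joined path of \cite{LLN} we obtain the following.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Clock & Depth & Reference\\
\hline
almost every clock & of order $\log n$ & Theorem \ref{thm:depth}\\
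equally spaced & at least $\exp(c\sqrt{\log n})$ & Example \ref{ex:equal}\\
Chebyshev & exactly $n$ & Example \ref{ex:cheb}\\
\hline
\end{tabular}
\end{center}

The first row is the main result. The other two follow quickly from known theorems in combinatorics and quantum control. They show that the hypothesis on the clock cannot be dropped. The constant in the first row is astronomically large, so the theorem is a statement about the order of growth.

The difficulty is that the values are as numerous as the stamps and are chosen after them. In particular, the values in one part of the series may encode the stamps of another part.

\subsection{Literature review on the inversion of truncated signatures}
The full signature determines a path of bounded variation up to tree-like equivalence \cite{HL}. Lyons and Xu \cite{LX} read an axis path from coordinates whose level is about the number of its segments. Pfeffer, Seigal and Sturmfels \cite{PSS} recover piecewise linear paths from the third level when the number of segments is at most the dimension. Dimension and generic identifiability for signature varieties are studied in \cite{AFS,CGM}. More recently, Lotter and Prei\ss{} \cite{LP} found all linear relations between the signature coordinates of paths with $m$ segments, and Bourdon, Jourdain and Andr\`es \cite{BJA} studied linear independence of the coordinates of time-augmented processes.

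For equally spaced series with increments $0$ or $1$, our question becomes the $k$-deck problem. There the threshold lies between $\exp(c\sqrt{\log n})$ and $O(\sqrt n)$ \cite{DS,KR}. For arbitrary real values we know of no earlier bound of order $o(n)$, on any sequence of clocks.

Several tools are borrowed. Lemma \ref{lem:window} extends the observation of \cite{LX} from axis paths to polygons, using a classical space of nilpotent matrices (see \cite{MOR}). The use of squares in Lemma \ref{lem:squares} is standard for truncated moment problems \cite{CF}. The duality in Theorem \ref{thm:isolate} is modelled on the Cayley--Bacharach theorem \cite{EGH}, and Lemma \ref{lem:SZ} is a form of the Schwartz--Zippel lemma.

\subsection{The outline of the paper}
Section \ref{sec:prelim} fixes notation and constructs the linear forms we need. In Section \ref{sec:frame} we show that, on an irregular clock, a form of logarithmic level can single out one affine piece of the series from a union of long runs of pieces. Section \ref{sec:depth} deduces the main theorem and relates it to the expected signature model. Section \ref{sec:examples} gives examples. The appendix contains two facts about algebraic varieties.

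\section{Preliminaries}\label{sec:prelim}

\subsection{The signature of a time series}
Let $e_1,e_2$ be the time and value directions in $\R^2$. We write $\pi^I$ for the coordinate of $T((\R^2))$ indexed by a word $I$, and $a\equiv_N b$ if $a$ and $b$ agree up to level $N$. Tensor signs are omitted in products.

A \emph{clock} is a sequence $\bt$ with $0=t_1<\dots<t_n$ and $n\ge2$. Given values $r_1,\dots,r_n$, let $r$ be either the step function equal to $r_i$ on $[t_i,t_{i+1})$, or the linear interpolation. The associated path starts at the origin, follows the graph of $r$ with its jumps filled by vertical segments, and ends at $(t_n,r_n)$. In the first case this is the time-joined path of \cite{LLN}.

More generally, for a bounded measurable $r:[0,t_n]\to\R$ define
\begin{equation}\label{eq:gamma}
\gamma(t)=1+\int_0^t\gamma(u)\,e^{r(u)e_2}e_1e^{-r(u)e_2}\,du,
\qquad g(t)=\gamma(t)e^{r(t)e_2}.
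\end{equation}
Where $r$ has slope $c$ we have $g'=g(e_1+ce_2)$, and a jump of size $a$ multiplies $g$ on the right by $e^{ae_2}$. Thus $g$ is the running signature of the path, and the signature of the time series is $\gamma(t_n)e^{r_ne_2}$. Its first level gives $t_n$ and $r_n$, so its truncation at level $N\ge1$ gives that of $\gamma(t_n)$. Objects attached to a second function $\tilde r$ carry a tilde.

\begin{definition}[Depth]
A function $r$ is \emph{determined at level $N$} if every bounded measurable $\tilde r$ with $\tilde\gamma(t_n)\equiv_N\gamma(t_n)$ equals $r$ almost everywhere. The \emph{depth} of $\bt$, for either interpolation, is the least $N$ for which the signature truncated at level $N$ is an injective function of $(r_1,\dots,r_n)\in\R^n$.
\end{definition}

\begin{notation}
$\mathcal P(\bt)$ is the space of functions, continuous or not, that are affine on each $(t_i,t_{i+1})$. It contains both interpolations. The \emph{pieces} of $r\in\mathcal P(\bt)$ are the maximal open intervals on which $r$ is affine. Values at the stamps themselves are ignored.
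\end{notation}

\subsection{Linear forms on signatures}
A \emph{feature of level $k$} is a linear form $F$ that involves only the levels $0,\dots,k$. We write $F(t)=F(g(t))$ and $\tilde F(t)=F(\tilde g(t))$. For instance, $t$ and $r(t)$ are features of level $1$. We use three standard properties.
\begin{enumerate}
\item[(F1)] The product of features of levels $k$ and $l$ is a feature of level $k+l$. This is the shuffle identity, which holds because $e^{re_2}e_1e^{-re_2}$ is a Lie series.
\item[(F2)] If $F$ has level $k$, then $\int_0^tF$ is a feature of level $k+1$. It is also a linear form of that level in $\gamma(t)$, since $\int_0^t\pi^I(g)=\pi^{I1}(\gamma(t))=\pi^{I1}(g(t))$.
\item[(F3)] On a piece $P$, a feature $F$ of level $k$ agrees with a polynomial $F_P(t)$ of degree at most $k$.
\end{enumerate}
We say that $F$ \emph{vanishes on} $P$ if $F_P$ is the zero polynomial.

\begin{lemma}\label{lem:sep}
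For distinct pieces $P,Q$ of $r$ there is a feature $\psi^{P,Q}$ of level $3$ that vanishes on $Q$ but not on $P$.
\end{lemma}
\begin{proof}
Let $\ell$ be the affine function that agrees with $r$ on $Q$. If $r-\ell$ does not vanish on $P$, take $r-\ell$. Otherwise, by maximality of pieces, $r\ne\ell$ on a set of positive measure between $P$ and $Q$. Then $\int_0^t(r-\ell)^2$ takes different constant values on $P$ and on $Q$. Subtract its value on $Q$.
\end{proof}

For $v=(x,y)\in\C^2$ put
\[
A(v)=\begin{pmatrix}0&x&0\\ y&0&x\\ 0&-y&0\end{pmatrix},
\qquad\text{so that}\qquad
A(v)^2=\begin{pmatrix}x\\0\\-y\end{pmatrix}\begin{pmatrix}y&0&x\end{pmatrix},\quad A(v)^3=0.
\]
The formula for the square shows that
\begin{equation}\label{eq:nonzero}
A(v_1)^2\cdots A(v_m)^2\ne0
\end{equation}
whenever the $v_i$ are non-zero and consecutive ones are linearly independent.

\begin{lemma}\label{lem:window}
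Let each of $\lambda_1,\dots,\lambda_m$ be either the constant $1$ or a coordinate function on $\C^2$. There is a matrix $\Phi_\lambda$ of linear forms of level $3m$, with rational coefficients, such that for all $v_1,\dots,v_m\in\C^2$,
\[
\Phi_\lambda(e^{v_1}\cdots e^{v_m})=\lambda_1(v_1)\cdots\lambda_m(v_m)\,A(v_1)^2\cdots A(v_m)^2 .
\]
In particular $\Phi_\lambda$ is zero on products of fewer than $m$ exponentials.
\end{lemma}
\begin{proof}
Define a multilinear map as an ordered product of $m$ blocks. The $i$th block is $(u,u')\mapsto 2A(u)A(u')$ if $\lambda_i=1$, and $(u,w,u')\mapsto6\lambda_i(w)A(u)A(u')$ otherwise. This gives a linear map $\Phi_\lambda$ on one tensor level, at most $3m$. Extend it by zero to the other levels.

Expand $e^{v_1}\cdots e^{v_m}$ into the terms $v_1^{n_1}\cdots v_m^{n_m}/(n_1!\cdots n_m!)$. There are $2m$ arguments that enter through $A$. If some $v_i$ fills three of them, the term contains $A(v_i)^3=0$. In the remaining term each $v_i$ fills exactly two, and so it fills exactly the $i$th block. This proves the formula. For the last assertion, pad the product with zero vectors.
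\end{proof}

\section{A general framework for isolating pieces}\label{sec:frame}

Throughout, $q=2^{800}$ and $k_L=6qL$. We fix an integer $L_0\ge50$ such that $k_L+2\le2^L$ for all integers $L\ge L_0$.

\subsection{A bound on the number of free parameters}
Fix $L\ge L_0$ and work in the complex tensor algebra $T^{6L}(\C^2)$ truncated at level $6L$. A vector is \emph{vertical} if its first coordinate is zero.

\begin{definition}[Configuration]
A \emph{chain} consists of a base point $g_0\in T^{6L}(\C^2)$ with constant term $1$ and a sequence of vectors $v_1,v_2,\dots$ in $\C^2$. The sequence is finite, consecutive vectors are linearly independent, and the first and last are not vertical. Each non-vertical $v_j$ defines a \emph{line}
\[
s\mapsto g_0e^{v_1}\cdots e^{v_{j-1}}e^{sv_j},\qquad s\in\C .
\]
A \emph{configuration} is a list of chains, each with at least $2^{6L+8}$ lines, and with $H\le2^{7L}$ lines in total. Number the lines $1,\dots,H$ in order. Line $b$ is \emph{new} if some polynomial of degree at most $q$ on $T^{6L}(\C^2)$ vanishes on lines $1,\dots,b-1$ but not on line $b$.
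\end{definition}

The truncation level is chosen so that a base point has far fewer coordinates than its chain has lines. Whatever happens between two chains can therefore pass on only a little information.

\begin{lemma}\label{lem:dim}
If fewer than $0.3H$ lines of a configuration are new, then the coordinates of its base points and vectors have transcendence degree at most $0.95H$ over $\Q$.
\end{lemma}
\begin{proof}
Let $R$ be the number of chains and $k=k_L$. The \emph{parameters} of a line are the two coordinates of its vector, together with the height of the vertical vector just before it, if there is one. Let $K_0$ be the field generated by the coordinates of all the base points. Let $K_b$ be generated over $K_{b-1}$ by the parameters of line $b$. Call line $b$ \emph{free} if $K_b$ is not algebraic over $K_{b-1}$. A \emph{window} is a set of $L$ consecutive lines of one chain.

We claim that if a window $a+1,\dots,b$ contains $\tau\ge L/100$ free lines, then line $b$ is new. Let $w_1,\dots,w_m$ be the vectors that carry the parameters of the window, so that $m\le2L$. Let $g_*$ be the point of the chain at which $w_1$ starts. Its coordinates lie in $K_a$. From each free line of the window choose a parameter that is transcendental over the preceding field. The resulting $x_1,\dots,x_\tau$ are algebraically independent over $K_a$, and they are coordinates of distinct vectors $w_i$. By \eqref{eq:nonzero}, we can fix a matrix position at which $A(w_1)^2\cdots A(w_m)^2$ has an entry $c\ne0$.

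For $\beta\in\{0,\dots,q\}^\tau$, write $x^\beta$ as a product of $q$ square-free monomials. Each of them has the form $\prod_i\lambda_i(w_i)$. Let $f_\beta(g)$ be the product of the chosen entries of the $q$ corresponding matrices $\Phi_\lambda(g_*^{-1}g)$. This is a polynomial in $g$ of degree at most $q$ with coefficients in $K_a$. By Lemma \ref{lem:window} it vanishes on lines $a+1,\dots,b-1$, and it equals $c^qx^\beta$ at the point $s=1$ of line $b$.

Lines $1,\dots,a$ are defined over $K_a$, and on each of them $f_\beta$ has degree at most $k$ in $s$. Requiring $\sum c_\beta f_\beta$ to vanish on them imposes at most $H(k+1)\le2^{8L}$ linear equations over $K_a$. There are $(q+1)^\tau>2^{8L}$ unknowns $c_\beta$, so there is a non-zero solution in $K_a$. By algebraic independence, $c^q\sum c_\beta x^\beta\ne0$. This proves the claim.

Let $\varphi$ be the number of free lines. All but at most $2RL$ lines lie in exactly $L$ windows. Counting the free lines window by window gives
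\[
L(\varphi-2RL)\le 0.3H\cdot L+H\cdot L/100 .
\]
Since $R\le2^{-6L-8}H$, the transcendence degree is at most
\[
R\,2^{6L+1}+3\varphi\le0.93H+R(2^{6L+1}+6L)\le0.93H+H/64\le0.95H. \qedhere
\]
\end{proof}

\subsection{Irregular clocks}
Let $r\in\mathcal P(\bt)$ and $L\ge L_0$. A non-empty set $U$ of pieces of $r$ is \emph{$L$-admissible} if $|U|\le2^{7L}$ and every maximal run of consecutive pieces in $U$ has at least $2^{6L+8}$ members. Let $U^+$ be the set of $P\in U$ for which some feature of level $k_L$ vanishes on all earlier pieces of $U$ but not on $P$. Define $U^-$ in the same way with later pieces.

\begin{definition}[Irregular clock]
A clock $\bt$ is \emph{irregular} if $|U^+|\ge0.3|U|$ and $|U^-|\ge0.3|U|$ for every $r\in\mathcal P(\bt)$, every $L\ge L_0$ and every $L$-admissible $U$.
\end{definition}

\begin{theorem}\label{thm:clock}
\begin{enumerate}
\item[(i)] If the gaps $t_{i+1}-t_i$ are algebraically independent over $\Q$, then $\bt$ is irregular.
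\item[(ii)] Let $\bt$ be random. Suppose that for each $i$ the conditional law of $t_{i+1}$ given $t_1,\dots,t_i$ almost surely has no atom of mass greater than $\alpha$. Then $\bt$ is irregular outside an event of probability at most $n^{360}\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $|U^+|<0.3H$, where $H=|U|$. Each maximal run of $U$ gives a chain. Its base point is the right limit of $g$ at the start of the run, truncated at level $6L$. Its vectors are the segments of the filled graph. Consecutive vectors are independent because pieces are maximal.

If a line of this configuration is new, then its piece lies in $U^+$. Indeed, the real or the imaginary part of the polynomial in question is, by (F1), a suitable feature of level $k=k_L$. So fewer than $0.3H$ lines are new. If instead $|U^-|<0.3H$, traverse the runs backwards and in reverse order. In both cases Lemma \ref{lem:dim} applies. The first coordinates of the non-vertical vectors are, up to sign and order, the lengths $h_1,\dots,h_H$ of the pieces of $U$, which we list chronologically.

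(i) The $h_b$ are sums over disjoint sets of gaps, so they are algebraically independent. This contradicts Lemma \ref{lem:dim}.

(ii) We may assume that $0<\alpha<n^{-360}$. Let $\rho_b$ be the rank of the matrix that evaluates all monomials of degree at most $q$ at the points $s=0,\dots,k$ of lines $1,\dots,b$, and let $\rho_0=0$. Then $0\le\rho_b-\rho_{b-1}\le k+1$, and line $b$ is new exactly when $\rho_b>\rho_{b-1}$. The \emph{type} of a failure consists of:
\begin{itemize}
\item $L$ and the direction of traversal;
\item the indices of the stamps at the two ends of each piece of $U$;
\item the way each line follows the previous one (directly, after a vertical vector, or in a fresh chain);
\item the ranks $\rho_1,\dots,\rho_H$.
\end{itemize}
As $k+2\le2^L\le H\le n$, the number of types with a given $H$ is at most $2n\cdot n^{2H}\cdot3^H\cdot n^H\le n^{5H}$.

Fix a type with fewer than $0.3H$ new lines. The complex configurations with these joins and ranks form a set $Z\subset\C^d$ with $d\le4H$. It is a Zariski open subset, defined over $\Q$, of the common zero set $W$ of the minors of order $\rho_b+1$ of the $b$th matrix, $1\le b\le H$. The matrix entries have degree at most $k$ in the $d$ coordinates, and there are at most $H(k+1)$ columns. So the minors have degree at most $n^3$. By Theorem \ref{thm:bezout}, the degrees of the components of $W$ sum to at most $n^{12H}$. A component that meets $Z$ has a generic point over $\overline\Q$ in $Z$, so by Lemma \ref{lem:dim} its dimension is at most $0.95H$.

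For a fixed type, $h_b=t_j-t_i$ with fixed indices $i<j$, and $h_1,\dots,h_{b-1}$ are functions of $t_1,\dots,t_i$. Hence the conditional law of $h_b$ given $h_1,\dots,h_{b-1}$ has no atom greater than $\alpha$. By Lemma \ref{lem:SZ}, failures of this type are confined to an event of probability at most $n^{12H}\alpha^{H/20}$.

Put $x=n^{17}\alpha^{1/20}$, so that $x\le1/2$. Since $H>20$ always, the total probability is at most $\sum_{H>20}x^H\le x^{20}\le n^{360}\alpha$.
\end{proof}

\subsection{Isolated pieces}
We say that $P\in U$ is \emph{isolated in $U$ at level $m$} if some feature of level $m$ vanishes on every other piece of $U$ but not on $P$. Any piece in $U^+\cap U^-$ is isolated at level $2k_L$. The definition of an irregular clock does not force these two sets to meet, so a further argument is needed.

\begin{theorem}\label{thm:isolate}
If $\bt$ is irregular and $U$ is $L$-admissible, then more than $|U|/50$ pieces are isolated in $U$ at level $40k_L$.
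\end{theorem}
\begin{proof}
Put $H=|U|$ and $k=k_L$, and suppose that at most $H/50$ pieces are isolated. Then $S=U^+\cup U^-$ has at least $0.58H$ members. Let $\Pi_j$ be the space of real polynomials of degree at most $j$. Let $V_j\subset\Pi_j^U$ be the image of the features of level $j$ under $F\mapsto(F_P)_{P\in U}$. We give incompatible bounds for $\dim V_{20k}$.

\emph{Lower bound.} For $\theta\in\R$ write $F[P]=F_P(\theta)$. This is linear and multiplicative in $F$. Choose $\theta$ so that $F[P]\ne0$ whenever $F$ is one of the $\psi^{P,Q}$, or is a fixed feature witnessing that $P\in U^+$ or $P\in U^-$. The witnesses for $U^+$ then form a triangular system. Hence there are features $u^Q$ of level $k$ with $u^Q[Q']=\delta_{QQ'}$ for $Q,Q'\in U^+$.

For every $P\in U$ there is a feature $F$ of level $k+3$ with $F[P]\ne0$ and $F[Q]=0$ for all $Q\in U^+\setminus\{P\}$:
\begin{itemize}
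\item if $P\in U^+$, take $u^P$;
\item if $P\notin U^+$ and $u^Q[P]\ne0$ for some $Q$, take $u^Q\psi^{P,Q}$;
\item otherwise take $1-\sum_Qu^Q$.
\end{itemize}
Do the same for $U^-$ and multiply. We obtain features $F^P$ of level $2k+6$ such that the polynomial matrix $(F^P_Q(t))_{P,Q\in S}$ is diagonal and invertible at $t=\theta$. Its rows are therefore independent over $\R[t]$. So the features $t^jF^P$, with $P\in S$ and $0\le j\le18k-6$, have independent images, and
\[
\dim V_{20k}\ge0.58H(18k-5).
\]

\emph{Upper bound.} Let $\mathcal M$ be the space of linear forms $\mu=(\mu_P)_{P\in U}$ on $\Pi_{40k}^U$ that annihilate $V_{40k}$. If $P$ is not isolated, then $V_{40k}$ meets the summand indexed by $P$ only in $0$. Hence $\mu_P$ can be prescribed freely for $\mu\in\mathcal M$. Taking $\mu_P$ to be integration over $P$, we see that the determinant of the form $(p,p')\mapsto\mu_P(pp')$ on $\Pi_{20k}$ is a non-zero polynomial on $\mathcal M$. Choose $\mu\in\mathcal M$ at which none of these determinants is zero.

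The symmetric form $\sum_P\mu_P(p_Pp'_P)$ on $\Pi_{20k}^U$ then has a radical of dimension at most $0.02H(20k+1)$. By (F1) it is identically zero on $V_{20k}\times V_{20k}$. The dimension of such a subspace is at most the mean of the dimensions of the radical and of the whole space. Thus
\[
\dim V_{20k}\le0.51H(20k+1).
\]
The two bounds give $k\le14$, which is false.
\end{proof}

\section{The depth of a time series}\label{sec:depth}

\subsection{Two functions with the same truncated signature}
In this subsection $r\in\mathcal P(\bt)$, the function $\tilde r$ is bounded and measurable, and $\gamma(t_n)\equiv_{N_0}\tilde\gamma(t_n)$. Pieces are always pieces of $r$. For $2\le D\le N_0$ let
\[
O_D=\{t:\gamma(t)\not\equiv_D\tilde\gamma(t)\}.
\]
This is an open subset of $(0,t_n)$ that grows with $D$. We call its components \emph{$D$-excursions}. The plan is to lower $D$ a little at a time and find excursions that meet fewer and fewer pieces.

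\begin{lemma}\label{lem:exc}
\begin{enumerate}
\item[(a)] If $I$ is a $D$-excursion and $F$ has level $D-1$, then $\int_IF=\int_I\tilde F$.
\item[(b)] Almost everywhere outside $O_D$ we have $r=\tilde r$ and $g\equiv_D\tilde g$.
\item[(c)] Suppose that $r=\tilde r$ almost everywhere on $[u,v]$. Then either $\gamma=\tilde\gamma$ on $[u,v]$, or the lowest non-zero homogeneous term of $\gamma-\tilde\gamma$ is constant on $[u,v]$. In the second case it is also, almost everywhere, the lowest non-zero term of $g-\tilde g$.
\item[(d)] On every excursion, $r\ne\tilde r$ on a set of positive measure. If $2\le D\le N\le N_0$, then every $N$-excursion contains a $D$-excursion.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from (F2), since $\gamma\equiv_D\tilde\gamma$ at both ends of $I$. For (b), the Lipschitz function $\int_0^t(r-\tilde r)$ is zero outside $O_D$, so its derivative is zero almost everywhere on that set. For (c), equation \eqref{eq:gamma} gives $\gamma(t)-\tilde\gamma(t)=(\gamma(u)-\tilde\gamma(u))\eta(t)$, where $\eta(t)$ has constant term $1$. So does $e^{r(t)e_2}$. The first claim of (d) follows from (c) applied to the closure of the excursion, and the second then follows from (b).
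\end{proof}

\begin{lemma}\label{lem:squares}
Let $I$ be a $D$-excursion and $P$ a piece that meets $I$. Let $\phi$ be a feature of level $m$, with $1\le m<D/4$, that vanishes on all other pieces meeting $I$ but not on $P$. Then $\tilde\phi=\phi$ almost everywhere on $I$, and $\tilde r=r$ almost everywhere on $P\cap I$.
\end{lemma}
\begin{proof}
Let $p=\phi_P$, and let $\ell$ be the affine function equal to $r$ on $P$. The features $\phi^2(\phi-p(t))^2$ and $\phi^2(r-\ell(t))^2$ have level $4m$ and are zero almost everywhere on $I$. Their counterparts for $\tilde r$ are non-negative, so by Lemma \ref{lem:exc}(a) they too are zero almost everywhere on $I$. Put $B=\{t\in I:\tilde\phi(t)\ne0\}$. Then, up to null sets, $\tilde\phi=p\mathbf 1_B$ on $I$ and $\tilde r=\ell$ on $B$.

Write $P\cap I=(u,v)$ and apply Lemma \ref{lem:exc}(a) to the feature $(t-u)(v-t)\phi^2$:
\[
\int_I(\mathbf 1_{(u,v)}-\mathbf 1_B)\,(t-u)(v-t)\,p(t)^2\,dt=0 .
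\]
The integrand is non-negative and $p$ has finitely many zeros. Hence $B=(u,v)$ up to a null set.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\bt$ be irregular, $L\ge L_0$, $m=40k_L$ and $6m+2\le N\le N_0$. If some $N$-excursion meets at most $2^{7L}$ pieces, then some $(N-2m-1)$-excursion meets fewer than $2^{6L+8}$ pieces.
\end{lemma}
\begin{proof}
Let $J$ be the $N$-excursion and put $D=N-2m-1$, so that $D>4m$. Suppose the conclusion fails. Let $U$ be the set of pieces that meet $J\cap O_D$. It is non-empty by Lemma \ref{lem:exc}(d), and so it is $L$-admissible.

Each $D$-excursion in $J$ contains at least $100$ whole pieces and meets at most two others. Therefore at most $|U|/50$ pieces of $U$ fail to lie inside one of these excursions. By Theorem \ref{thm:isolate}, some piece $P$ contained in a $D$-excursion $I\subset J$ is isolated in $U$ by a feature $\phi$ of level $m$.

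Let $F$ be any feature of level $D$. We compare $F\phi^2$ with $\tilde F\tilde\phi^2$ almost everywhere on $J$.
\begin{itemize}
\item On $J\setminus O_D$ they agree, by Lemma \ref{lem:exc}(b).
\item On a $D$-excursion in $J$ other than $I$ we have $\phi=0$. Then $\int\tilde\phi^2=0$ there by Lemma \ref{lem:exc}(a), so both are zero.
\item On $I$ we have $\tilde\phi=\phi=\phi_P\mathbf 1_P$, by Lemma \ref{lem:squares}.
\end{itemize}
Since $F\phi^2$ has level $N-1$, Lemma \ref{lem:exc}(a) for $J$ now gives
\begin{equation}\label{eq:contra}
\int_P(F-\tilde F)\,\phi_P^2\,dt=0 .
\end{equation}
On the other hand, $r=\tilde r$ almost everywhere on $P$ by Lemma \ref{lem:squares}, and $P\subset O_D$. By Lemma \ref{lem:exc}(c), there is a coordinate $F$ of level at most $D$ for which $F-\tilde F$ is a non-zero constant almost everywhere on $P$. This contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Logarithmic depth}

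\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If $\bt$ is irregular, then every $r\in\mathcal P(\bt)$ with $M$ pieces is determined at every level $N_0\ge C\log(M+1)$.
\end{theorem}
\begin{proof}
Let $L_1=\max(L_0,\lceil\frac17\log_2M\rceil)$. It is enough to prove the claim for
\[
N_0>7000\,qL_1+12\cdot2^{7L_0}.
\]
Suppose that $\tilde\gamma(t_n)\equiv_{N_0}\gamma(t_n)$ and that $\tilde r\ne r$ on a set of positive measure. By Lemma \ref{lem:exc}(b) there is an $N_0$-excursion, and it meets at most $2^{7L_1}$ pieces.

As long as $L_j\ge L_0$, apply Lemma \ref{lem:descent} with $L=L_j$, and put $L_{j+1}=\lceil(6L_j+8)/7\rceil\le0.9L_j$. The new excursion meets at most $2^{7L_{j+1}}$ pieces. The $j$th step lowers the level by $480qL_j+1$, so all the steps together lower it by at most $4810qL_1$. In particular the level always exceeds $1440qL_j+2$, as the lemma requires.

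We end with a $D$-excursion $I$ that meets at most $2^{7L_0}$ pieces, where $D>12\cdot2^{7L_0}$. For each such piece $P$, let $\phi$ be the product of the $\psi^{P,Q}$ over the other pieces $Q$ meeting $I$. It satisfies the hypothesis of Lemma \ref{lem:squares} with $m=3\cdot2^{7L_0}$. Hence $\tilde r=r$ almost everywhere on $I$, which contradicts Lemma \ref{lem:exc}(d).
\end{proof}

\begin{theorem}[Depth of an irregular clock]\label{thm:depth}
The following hold for the time-joined path and for linear interpolation.
\begin{enumerate}
\item[(i)] Every clock with $n$ stamps has depth at least $\log_2n-1$.
\item[(ii)] Every clock with algebraically independent gaps, and hence almost every clock, has depth at most $\lceil C\log n\rceil$.
\item[(iii)] A random clock whose conditional atoms are at most $\alpha$ has depth at most $\lceil C\log n\rceil$ with probability at least $1-n^{360}\alpha$.
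\end{enumerate}
In (ii) and (iii), the same level determines every interpolated series among all bounded measurable functions.
\end{theorem}
\begin{proof}
A continuous injection from $\R^n$ into a space of dimension $2^{N+1}-1$ requires $n\le2^{N+1}-1$, by invariance of domain. This gives (i). For the rest, combine Theorems \ref{thm:clock} and \ref{thm:main}. Note that $M+1\le n$, and that on a given clock the function $r$ and the number $r_n$ determine all the values.
\end{proof}

\begin{remark}
The upper bounds hold unchanged for vector-valued series. The signature of such a series contains, at the same level, the signature of each coordinate paired with time.
\end{remark}

\subsection{The link with the expected signature model}
The ES model of \cite{LLN} assumes that a conditional mean depends on a window of past values only through a truncated signature, and that the dependence is linear. On an irregular clock the first assumption costs nothing at logarithmic level.

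\begin{corollary}
Let $\bt$ be irregular and $N=\max(3,\lceil C\log n\rceil)$. Every continuous function of $(r_1,\dots,r_n)\in\R^n$ is a continuous function of the signature truncated at level $N$. This truncation has $n^{O(1)}$ coordinates.
\end{corollary}
\begin{proof}
The truncated signature is a continuous injection on $\R^n$. It is proper, since $r_n$ and $\int r^2dt$ are linear forms in it. So it is a homeomorphism onto a closed set, and Tietze's extension theorem applies.
\end{proof}

\begin{remark}
The second assumption is expensive on every clock. For the time-joined path, the part of a linear form of level $N$ that has degree one in the values is $\sum_ip(t_i)(r_i-r_{i-1})$, with $r_0=0$ and $\deg p<N$. To represent the last increment $r_n-r_{n-1}$, the polynomial $p$ must vanish at $n-1$ stamps but not at the last. This forces $N\ge n$.
\end{remark}

\section{Examples}\label{sec:examples}

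\subsection{Two clocks of large depth}

\begin{example}[Chebyshev stamps]\label{ex:cheb}
Let $t_i=\sin^2\frac{(i-1)\pi}{2(n-1)}$, and let $\sigma=(-1)^{i-1}$ on $[t_i,t_{i+1})$. The interior stamps are Uhrig's pulse times for dynamical decoupling. A theorem of Yang and Liu \cite{YL}, proved in this form in \cite[Appendix B]{UL}, states that
\begin{equation}\label{eq:udd}
\int_{0<u_1<\dots<u_m<1}\sigma(u_1)^{a_1}\cdots\sigma(u_m)^{a_m}\,du=0
\end{equation}
whenever $m\le n-2$ and the integers $a_j\ge0$ have odd sum.

Take the two step functions $r=\pm\sigma$, both with $r_n=0$, and iterate \eqref{eq:gamma}. The integral in \eqref{eq:udd} appears with the sign $(\pm1)^{\sum a_j}$, multiplying a tensor of level $m+\sum a_j$. The two signatures can differ only through terms with $\sum a_j$ odd and $m\ge n-1$. So they agree up to level $n-1$. Together with the Vandermonde inversion of \cite{LLN}, this shows that the time-joined depth is exactly $n$. For linear interpolation, the functions $\pm\int_0^t\sigma$ show in the same way that the depth is at least $n-1$.
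\end{example}

\begin{example}[Equally spaced stamps]\label{ex:equal}
Let $t_i=i-1$. Dud\'ik and Schulman \cite{DS} proved that for some $c>0$ and all large $n$, there are distinct binary words $w,w'$ of length $n-1$ in which each word of length at most $\exp(c\sqrt{\log n})$ occurs equally often as a subsequence.

Use $w$ as the values of a step function with $r_n=0$, or as the increments of a linear interpolation with $r_1=0$. In both cases the signature has the form $\prod_i(1+Z_{w_i})$, where $Z_0$ and $Z_1$ have no constant term. Up to level $N$ this product depends only on the counts of subsequences of length at most $N$. Hence the depth exceeds $\exp(c\sqrt{\log n})$.
\end{example}

\subsection{Clocks of small depth}

\begin{example}
Poisson arrival times satisfy Theorem \ref{thm:depth}(iii) with $\alpha=0$. For an explicit clock, take the gaps $\exp(\sqrt{p_i})$ with distinct primes $p_i$. They are algebraically independent by the Lindemann--Weierstrass theorem.
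\end{example}

\begin{example}[Jitter]\label{ex:jitter}
Start from any clock. Move each of $t_2,\dots,t_n$ independently and uniformly to one of $n^{361}$ positions, close enough to preserve the order. With probability at least $1-1/n$ the new clock has depth $O(\log n)$. This uses $O(\log n)$ random bits per stamp.
\end{example}

\begin{remark}
These results concern exact information. The jitter in Example \ref{ex:jitter} can be arbitrarily small, so Example \ref{ex:cheb} rules out any stability estimate that is uniform over irregular clocks. We have not determined the best constant $C$, the conditioning of the inverse on a typical clock, or the depth of the equally spaced clock.
\end{remark}

\appendix
\section{Algebraic varieties}

\begin{theorem}[B\'ezout's inequality, \cite{HS}]\label{thm:bezout}
Consider the common zero set in $\C^d$ of polynomials of degree at most $\Delta$, where $\Delta\ge1$. The degrees of its irreducible components sum to at most $\Delta^d$. If a hyperplane does not contain the irreducible variety $Y$, then the components of its intersection with $Y$ have dimension $\dim Y-1$, and their degrees sum to at most $\deg Y$.
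\end{theorem}

\begin{lemma}\label{lem:SZ}
Let $0<\alpha\le1$. Let $h_1,\dots,h_H$ be random variables such that the conditional law of each, given the earlier ones, has no atom greater than $\alpha$. Let $Y\subset\C^d$ be an irreducible variety, with $d\ge H$. The probability that some point of $Y$ has first coordinates $h_1,\dots,h_H$ is at most $\deg Y\cdot\alpha^{H-\dim Y}$.
\end{lemma}
\begin{proof}
We use induction on $H$. For $H=0$ the bound is at least $1$. Suppose that the first coordinate is constant on $Y$. Then $h_1$ takes that value with probability at most $\alpha$, and conditionally on this we apply the induction hypothesis to $Y$ in the remaining coordinates. Otherwise, condition on $h_1$ and apply the induction hypothesis to each component of $Y\cap\{y_1=h_1\}$. By Theorem \ref{thm:bezout}, the resulting bounds sum to at most $\deg Y\cdot\alpha^{(H-1)-(\dim Y-1)}$.
\end{proof}

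\end{document}
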